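\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Sample Sizes for the Gumbel Law of the Maximum Interpoint Distance of $\rho$-Mixing Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest distance among $n$ independent copies of a $p$-dimensional vector whose standardized coordinates are $\rho$-mixing. We determine how large $n$ can be if $M_n^2$, with its usual normalization, is to have a Gumbel limit. Suppose that each moment of the coordinates is uniformly bounded, $\rho(k)=O(k^{-a})$ and $n=p^{\tau+o(1)}$. Then the Gumbel law holds for all such vectors if and only if $\tau\le 2a$. For $\pm1$ coordinates it holds when $\tau<4a$ and can fail when $\tau>4a$. For sub-gaussian coordinates with $\rho(k)\le K_1\exp(-K_2k^\gamma)$, $0<\gamma\le1$, it holds for all such vectors if and only if $(\log n)^{1+2/\gamma}=o(p)$. The counterexamples are stationary regenerative sequences with identity covariance.
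\end{abstract}

\section{Introduction}

Let $\bm X_1,\dots,\bm X_n$ be independent copies of $\bm X=(x_1,\dots,x_p)^T$, where $\E x_k=0$ and $\E x_k^2=1$, and let $\mathbf R$ be the covariance matrix. We study
\[
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|,
\]
where $|\cdot|$ is the Euclidean norm and both $n$ and $p$ tend to infinity.

In fixed dimension, Matthews and Rukhin \cite{MR} found a Gumbel limit for the standard normal population. Spherical and elliptical populations are treated in \cite{JJ,DFS}. In high dimension with independent coordinates, a Gumbel law is due to Tang, Lu and Xie \cite{TLX}. Heiny and Kleemann \cite{HK} extended it to weaker moment assumptions, and to $(\log n)^3=o(p)$ for light tails, under a restriction on the fourth moment. Heiny, Jiang, Pham and Qi \cite{HJPQ} removed that restriction; for sub-gaussian coordinates they need $(\log n)^5=o(p)$.

Yan and Feng \cite{YF} allowed dependent coordinates. They take $\bm X=\mathbf R^{1/2}\bm\epsilon$ with $\mathbf R$ Toeplitz and with i.i.d.\ sub-gaussian entries in $\bm\epsilon$ whose fourth moment is below $5$. They further assume
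\begin{equation}\label{YF}
\rho(k)\le K_1\exp(-K_2k^\gamma),\qquad (\log n)^{\max(21,\,12+6/\gamma)}=o(p).
\end{equation}
Their proof uses the Gaussian approximation of \cite{CCW}. It also uses a special feature of $\rho$-mixing: $n$ independent sequences, taken together, mix at the rate of one. This leaves open whether the number of points has to depend on the mixing rate at all.

We show that it does, and find the dependence for both polynomial and stretched exponential rates. No linear structure is assumed. With $\rho(k)=O(k^{-a})$ and all moments bounded, the critical sample size is $p^{2a}$. For sign vectors it is $p^{4a}$. Under the mixing rate in \eqref{YF}, with sub-gaussian coordinates and $\gamma\le1$, the exact exponent of $\log n$ is $1+2/\gamma$.

The two polynomial exponents have different causes. Outside an event of probability about $p^{-2a}$, a sample point behaves like a martingale at large scales. Exceptional points therefore first appear at $n=p^{2a}$, and they may have unusually large norms. A sign vector has a fixed norm, but its second half can repeat its first half. This doubles the variance of the distance between two exceptional points. Such pairs determine $M_n$ once $2\log(np^{-2a})>\log n$. Most of the work goes into showing that nothing worse can happen.

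It is known that polynomial $\beta$-mixing can confine normal moderate deviations to a logarithmic zone \cite{CSWX}; see also \cite{Ji} for recent optimal results on sums under weak dependence. We know of no earlier sharp threshold for $M_n$ in terms of a mixing rate.

\section{Main results}

\begin{definition}
The coefficient $\rho(k)$ of a finite or infinite sequence $(x_t)$ is the supremum of $|\mathrm{corr}(f,g)|$ over all $t$, all $f\in L^2(\sigma(x_s,s\le t))$ and all $g\in L^2(\sigma(x_s,s\ge t+k))$. A \emph{white noise} is a strictly stationary sequence of uncorrelated variables with mean $0$ and variance $1$.
\end{definition}

Throughout, $n=n(p)\to\infty$ is given. The law of $\bm X$ may depend on $p$, but the constants in the following conditions may not.
\begin{itemize}
\item[(C1)] $\sup_{p,k}\E|x_k|^q<\infty$ for every $q$, and $\rho(k)\le Kk^{-a}$ for some $a>0$. Also $\log n/\log p\to\tau\in(0,\infty)$.
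\item[(C2)] $\E\exp(x_k^2/K)\le2$, and $\rho(k)\le K_1\exp(-K_2k^\gamma)$ for some $\gamma\in(0,1]$.
\end{itemize}
Define
\[
B^2=\Var|\bm X_1-\bm X_2|^2=2\Var|\bm X|^2+4\operatorname{tr}\mathbf R^2,\qquad Z_n=\frac{M_n^2-2p}{B}.
\]
The Gumbel law is the statement
\begin{equation}\tag{G}
4\sqrt{\log n}\Big(Z_n-2\sqrt{\log n}+\frac{\log\log n}{4\sqrt{\log n}}\Big)\xrightarrow{d}\xi,\qquad
\P(\xi\le y)=\exp\Big(-\frac{e^{-y/2}}{4\sqrt{2\pi}}\Big).
\end{equation}
It implies $Z_n/\sqrt{\log n}\to2$ in probability. In each counterexample $\bm X$ consists of the first $p$ terms of one fixed sequence, and even this first-order statement fails:
\begin{equation}\tag{F}
\P\big(Z_n>(2+c)\sqrt{\log n}\big)\to1\quad\text{along a subsequence of $p$, for some }c>0.
\end{equation}

\begin{theorem}\label{t1}
(i) Under (C1), if $\tau\le2a$, then (G) holds.

(ii) If $\log n/\log p\to\tau\in(2a,\infty)$, there is a bounded white noise with $\rho(k)=O(k^{-a})$ for which (F) holds.
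\end{theorem}

The threshold doubles when the norm is nearly constant. For sign vectors, $M_n^2/4$ is the Hamming diameter of the sample.

\begin{theorem}\label{t2}
(i) Under (C1), if $\Var|\bm X|^2=o(p)$ and $\tau<4a$, then (G) holds. This applies to all $\pm1$ vectors satisfying (C1) with $\tau<4a$.

(ii) Let $\log n/\log p\to\tau\in(4a,\infty)$. Let $\mu$ be any symmetric law with variance one and all moments finite, for example the uniform law on $\{\pm1\}$. There is a white noise with marginal law $\mu$ and $\rho(k)=O(k^{-a})$ for which (F) holds.
\end{theorem}

\begin{theorem}\label{t3}
(i) Under (C2), if $(\log n)^{1+2/\gamma}=o(p)$, then (G) holds.

(ii) Let $0<\gamma\le1$. If $(\log n)^{1+2/\gamma}\ne o(p)$, there is a white noise with $N(0,1)$ marginals that satisfies (C2) with this $\gamma$ and for which (F) holds.
\end{theorem}

\begin{remark}
Theorem \ref{t3}(i) contains both theorems of \cite{YF}, where $B^2$ is written $pa_p$ or $pb_p$. For $\gamma>1$, apply it with $\gamma=1$. The resulting exponent $3$ cannot be lowered even for independent coordinates \cite[Remark 2.6]{HK}.
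\end{remark}

\begin{remark}
Our examples are not built from the linear model, so optimality refers to the classes (C1) and (C2), and to the normalization in (G). We do not decide the case $\tau=4a$ of Theorem \ref{t2}. For a prescribed positive limit of $\Var|\bm X|^2/B^2$ we prove only the sufficient condition \eqref{cond} for $\tau\in[2a,4a)$.
\end{remark}

As an application, consider the outlier test of \cite{YF}, which rejects for large $Z_n$, with $B$ known. Let $n\asymp p$ and let all moments be bounded. The test has the correct asymptotic level if $\rho(k)=O(k^{-1/2})$. For every $a<1/2$ there is a bounded white noise with $\rho(k)=O(k^{-a})$ for which its false alarm probability tends to one along a subsequence. For binary data the critical exponent is $1/4$.

\section{Proof of main results}

We call the $\bm X_i$ \emph{rows}. Write $\bar\Phi$ for the standard normal tail, and $C,c$ for positive constants. Put
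\[
U_i=\frac{|\bm X_i|^2-p}{B},\qquad V_{ij}=-\frac{2\langle\bm X_i,\bm X_j\rangle}{B},\qquad Z_{ij}=U_i+U_j+V_{ij},\qquad r_p=\Var U_1 .
\]
Then $Z_n=\max Z_{ij}$. The $U_i$ and $V_{ij}$ are centered and uncorrelated, and $\Var V_{ij}=1-2r_p$. We use the Cs\'aki--Fischer theorem without further comment: several independent sequences, taken jointly, have $\rho(k)$ equal to the largest of their own coefficients \cite[Section 5]{Br}.

We need four lemmas. The first is a variant of inequalities of Ibragimov \cite{Ib} and Shao \cite{Sh}.

\begin{lemma}\label{mom}
Let $\zeta_1,\dots,\zeta_m$ be centered, with $\rho(k)\le Kk^{-a}$. For even $q$ and $\epsilon>0$,
\[
\Big\|\sum\zeta_k\Big\|_2\le C\sqrt m\max_k\|\zeta_k\|_2,\qquad
\Big\|\sum\zeta_k\Big\|_q\le C_{q,\epsilon}\,m^\epsilon\Big(\sum\|\zeta_k\|_q^2\Big)^{1/2}.
\]
The constants also depend on $K$ and $a$.
\end{lemma}

\begin{proof}
Let $v(m)$ be the supremum of $\|\sum\zeta_k\|_2$ over lengths at most $m$, given $\|\zeta_k\|_2\le1$. Removing $g=\lceil m^{1/3}\rceil$ middle terms gives $v(2m)\le\sqrt{2+2\rho(g)}\,v(m)+g$. Hence $2^{-j/2}v(2^j)$ is bounded.

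For the second inequality, Riesz--Thorin interpolation gives, as in \cite{BB},
\[
|\mathrm{Cov}(f,g)|\le2\rho(m)^{2/q}\|f\|_{q/j}\|g\|_{q/(q-j)},\qquad 1\le j<q,
\]
for functions of the past and the future at lag $m$. Let $H(m)$ be the supremum of $\|\sum\zeta_k\|_q/(\sum\|\zeta_k\|_q^2)^{1/2}$ over lengths at most $m$. Cut a sequence of length $2Jm$ into $2J$ blocks with sums $Y_t$. Expanding the power shows that $\E(\sum_{t\text{ odd}}Y_t)^q$ differs from its value for independent $Y_t$ by at most $2qJ^q\rho(m)^{2/q}\max\|Y_t\|_q^q$. The same holds for even $t$. By the Marcinkiewicz--Zygmund inequality, $H(2Jm)\le C_qH(m)$ for $m\ge m_0(J)$, with $C_q$ independent of $J$. Choose $J$ with $C_q\le(2J)^\epsilon$ and iterate.
\end{proof}

Under (C1) or (C2) we get $4p\le B^2\le Cp$, so $1-2r_p=4\operatorname{tr}\mathbf R^2/B^2\ge c$. In proving (G) we may therefore pass to a subsequence and assume
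\[
r_p\to r\in[0,1/2).
\]
The truncation of the $U_i$ in the next lemma is an idea of \cite{HJPQ}.

\begin{lemma}\label{poi}
Let $U_i$ be a function of the $i$th of $n$ i.i.d.\ random elements, and $V_{ij}$ a symmetric function of the $i$th and $j$th. For fixed coefficients with $(c_4,c_5)\ne0$, put
\[
\Lambda=\sum_{i\le3}c_iU_i+c_4V_{12}+c_5V_{13},\qquad \sigma_p^2=r_p\sum_{i\le3}c_i^2+(1-2r_p)(c_4^2+c_5^2).
\]
Suppose that, for all such coefficients, $\P(\Lambda>\sigma_px)\sim\bar\Phi(x)$ whenever $0\le x=O(\sqrt{\log n})$. Then $\max_{i<j}(U_i+U_j+V_{ij})$ satisfies (G).
\end{lemma}

\begin{proof}
Put $s_n=(4\log n-\log\log n+y)^{1/2}$ and $l=\sqrt{\log n}$. As $r<1/2$, we can choose $\lambda$ with $\sqrt{2r}<\lambda<2-\sqrt{2-2r}$. Let $\epsilon>0$ be small.

If $U_1>\lambda l$, then one of $U_1\pm\epsilon V_{12}$ exceeds $\lambda l$. Since $\lambda^2>2r$, this has probability $o(1/n)$. So we may replace the events $\{Z_{ij}>s_n\}$ by $A_{ij}=\{Z_{ij}>s_n,\ U_i\vee U_j\le\lambda l\}$.

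If $Z_{12}>s_n$ and $U_1>\lambda l$, then $Z_{12}+\epsilon U_1>(2+\epsilon\lambda-o(1))l$. For this combination $\sigma_p^2\to1+(2\epsilon+\epsilon^2)r$. Since $\lambda>2r$, the probability is $o(n^{-2})$. Hence $\binom n2\P(A_{12})\to e^{-y/2}/(4\sqrt{2\pi})$.

Finally, let $\sigma^2=4+(2-\lambda)^2/(1-r)>6$. On $A_{12}\cap A_{13}$,
\[
2Z_{12}+\frac{2-\lambda}{1-r}(U_3+V_{13})\ge(\sigma^2-o(1))\,l,
\]
and for this combination $\sigma_p^2\to\sigma^2$. Thus $\P(A_{12}\cap A_{13})\le n^{-\sigma^2/2+o(1)}=o(n^{-3})$. The Chen--Stein bound \cite[Theorem 1]{AGG} on the error of the Poisson approximation is $Cn^3\{\P(A_{12})^2+\P(A_{12}\cap A_{13})\}$, which tends to zero.
\end{proof}

\begin{lemma}\label{cum}
Let $\zeta_1,\dots,\zeta_p$ be centered, with $\|\zeta_k\|_s\le Ks$ for all $s\ge1$ and with the mixing rate in (C2). Then the cumulants of $S=\sum\zeta_k$ satisfy
\[
|\kappa_q(S)|\le p\,C^q(q!)^{1+1/\gamma},\qquad q\ge3.
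\]
If also $\Var S\ge cp$, then $\P(S>x\sqrt{\Var S})\sim\bar\Phi(x)$ whenever $x\ge0$ and $x^{2+4/\gamma}=o(p)$.
\end{lemma}

\begin{proof}
By Merlev\`ede, Peligrad and Rio \cite[Theorem 1 and Remark 1]{MPR}, a sum $S'$ of at most $m$ consecutive terms, $m\ge4$, satisfies
\[
\P(|S'|\ge x)\le m\exp(-x^{\gamma/(1+\gamma)}/C)+2\exp(-x^2/(Cm)),\qquad x\ge2 .
\]
Hence $\|S'\|_s\le C\{\sqrt{sm}+(s+\log m)^{1+1/\gamma}\}$. Fix $q$ and cut the sequence into blocks of length $m=\lceil(C_0q\log q)^{1/\gamma}\rceil$, with $C_0$ large. Let $Y_1,Y_2,\dots$ be the block sums divided by $C_1q^{1/\gamma}$. For a suitable $C_1$ depending on $C_0$, we have $\|Y_t\|_s\le s$ for $1\le s\le4q$. It suffices to prove
\begin{equation}\label{joint}
\sum_{t_1,\dots,t_q}|\kappa(Y_{t_1},\dots,Y_{t_q})|\le p\,C^qq!.
\end{equation}

Two monomials in the $Y_t$ of total degree at most $2q$, separated by $g$ blocks, have covariance at most $(4q)^{2q}\rho(gm)$ in modulus. The coefficients in the moment--cumulant formula have total modulus at most $q^{2q}$. So treating groups separated by at least $g$ blocks as independent changes a joint moment of order at most $2q$, or a joint cumulant of order $q$, by at most $q^{Cq}\rho(gm)$, with $C$ absolute. We take $C_0$ so large that this is at most $1$.

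First consider tuples whose longest interior gap consists of $g\ge1$ unused blocks. There are at most $p(q(g+1))^q$ of them. Their cumulants would vanish if the two sides of the gap were independent. For large $C_0$ they contribute at most $p\,q^{Cq}\sum_g(g+1)^q\rho(gm)\le p$.

The remaining tuples occupy $k\le q$ consecutive blocks, say $1,\dots,k$, with multiplicities $q_1,\dots,q_k\ge1$. We use an expansion of the kind employed for one-dependent variables in \cite{He}. For an interval $I\subset\{1,\dots,k\}$ put
\[
\chi_I(z)=\sum_{1\le s_t\le q_t,\ t\in I}\E\prod_{t\in I}\frac{(z_tY_t)^{s_t}}{s_t!}.
\]
Cauchy--Schwarz between odd and even $t$ gives $|\E\prod Y_t^{s_t}|\le2\prod(2s_t)^{s_t}$. Hence $|\chi_I(z)|\le6^{-|I|}$ on the complex polydisc $|z_t|\le1/100$. Let $\Xi_j$ be the sum, over all subsets of $\{1,\dots,j\}$, of the product of $\chi_I$ over the maximal intervals $I$ of the subset. With $\Xi_0=\Xi_{-1}=1$,
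\[
\Xi_j=\Xi_{j-1}+\sum_{i=1}^j\chi_{[j-i+1,j]}\,\Xi_{j-i-1}.
\]
By induction $|\Xi_j/\Xi_{j-1}-1|\le\sum_{i\ge1}6^{-i}2^i=1/2$. So $\log\Xi_k$ is analytic on the polydisc and bounded by $q$. Its coefficient at $\prod z_t^{q_t}$ is therefore at most $q\,100^q$ in modulus.

For exponents $s_t\le q_t$, the coefficients of $\Xi_k$ are those of the formal moment generating function, except that separated groups are treated as independent. Thus the joint cumulant is at most $q\,100^q\prod q_t!+1$ in modulus. There are at most $p\,2^q$ choices of position and multiplicities, each giving $q!/\prod q_t!$ tuples. This proves \eqref{joint}.

The standardized sum now has $|\kappa_q|\le(q!)^{1+1/\gamma}\Delta^{2-q}$ with $\Delta=c\sqrt p$. Since $1/\gamma\ge1$, the theorem of Rudzkis, Saulis and Statulevi\v cius \cite[Theorem 2.3]{DJS} gives normal tail asymptotics for $0\le x=o(\Delta^{1/(1+2/\gamma)})$.
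\end{proof}

For the examples, a \emph{word} is a finite nonempty real sequence, whose terms we call \emph{letters}. Given a law $\nu$ on words whose length $T$ has finite mean $m$, concatenate independent words and take the stationary version. In that version, a given string of words at a given position has weight $m^{-1}\prod\nu(d\bm w)$.

\begin{lemma}\label{ren}
Let $\phi$ be nondecreasing, with $\phi(0)=1$ and $\phi(i+j)\le\phi(i)\phi(j)$. Suppose that $\sum_{i\ge1}\phi(i)\P(T>i)\le1/2$. Let $H$ be the event that positions $0$ and $h\ge1$ lie in the same word. If $f$ and $g$ are centered functions of $(x_i)_{i\le0}$ and $(x_i)_{i\ge h}$ with unit variance, then
\[
|\E fg\mathbf 1_{H^c}|\le4\phi(\lfloor h/4\rfloor)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $y_i$ be the probability that a sequence of independent words has a word ending after exactly $i$ letters, with $y_0=1$ and $y_i=0$ for $i<0$. Then $(1-z)\sum y_iz^i=1/\sum_{i\ge0}\P(T>i)z^i$. The norm $\sum|d_i|\phi(i)$ on power series $\sum d_iz^i$ is submultiplicative, so the right side has norm at most $2$. Its value at $1$ is $1/m$, and $m\le3/2$. Hence $|my_i-1|\le3/\phi(i)$ for $i\ge0$, and $|my_i-1|\le1$ for all $i$.

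Let $A$ be the number of letters after position $0$ in its word, and $A'$ the number before position $h$ in its word. Both take the value $i$ with probability $\P(T>i)/m$. By regeneration, and because $f$ is centered,
\[
\E fg\mathbf 1_{H^c}=\sum_{i,i'}\E[f\mathbf 1_{A=i}]\,\E[g\mathbf 1_{A'=i'}]\,(my_{h-1-i-i'}-1).
\]
By Cauchy--Schwarz, its square is at most $\sum\P(A=i)\P(A'=i')(my_{h-1-i-i'}-1)^2$. With $\phi_0=\phi(\lfloor h/4\rfloor)$, the terms with $i,i'\le h/4$ contribute at most $9/\phi_0^2$. The others contribute at most $2/\phi_0$.
\end{proof}

\subsection{Proof of Theorems \ref{t1}(i) and \ref{t2}(i)}

Put $L=\log p$. We write $Y\prec y$ if $\|Y\|_q\le p^{o(1)}y$ for every $q$, uniformly in any indices. This relation is preserved by maxima over polynomially many indices. It implies $\P(|Y|>p^\epsilon y)=O(p^{-D})$ for all $\epsilon,D>0$. Below, $D$ is an arbitrarily large constant.

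\medskip\noindent\emph{Step 1: predictable rows and their repair.}
Fix $0<\eta<\min(1/8,a/4)$ and let $N=\lfloor p^\eta\rfloor$. Divide the coordinates into $N$ nearly equal intervals, and delete the last $\lfloor p^{1-2\eta}\rfloor$ coordinates of each. Let $\bm Y_{i1},\dots,\bm Y_{iN}$ be the remaining blocks of row $i$, and put $\delta=\rho(\lfloor p^{1-2\eta}\rfloor)$. For vectors on block $t$ define
\[
u_t(\bm y)=(|\bm y|^2-\dim\bm y)/B,\qquad v_t(\bm y,\bm y')=-2\langle\bm y,\bm y'\rangle/B .
\]
By Lemma \ref{mom}, $u_t(\bm Y_{it})\prec N^{-1/2}$ and $v_t(\bm Y_{it},\bm Y_{jt})\prec N^{-1/2}$. The deleted coordinates also contribute $\prec N^{-1/2}$ to $U_i$ and $V_{ij}$. This does not affect (G), so from now on $U_i$ and $V_{ij}$ denote the sums over blocks.

For an interval $I\subset\{1,\dots,N\}$ let $\alpha_I=\sum_{t\in I}\E u_t^2$ and $\beta_I=\sum_{t\in I}\E v_t^2$. Covariances between different blocks add up to $O(N\delta)=O(N^{-1})$. So for the full interval
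\begin{equation}\label{var}
\alpha_I=r_p+O(N^{-1/3}),\qquad\beta_I=1-2r_p+O(N^{-1/3}).
\end{equation}

Let $I$ start at $s$. Let $\mathcal E_i^I$ be the event that, for some $t\in I$,
\[
\big|\E[u_t(\bm Y_{it})\mid\bm Y_{is},\dots,\bm Y_{i,t-1}]\big|>N^{-2}
\quad\text{or}\quad
\big|\E[\bm Y_{it}\mid\bm Y_{is},\dots,\bm Y_{i,t-1}]\big|>BN^{-2}.
\]
It depends only on the blocks of row $i$ in $I$. Call row $i$ \emph{predictable} if $\mathcal E_i=\bigcup_I\mathcal E_i^I$ occurs. The two conditional expectations have mean squares at most $C\delta^2$ and $\delta^2p$. Hence $\P(\mathcal E_i)\le CN^6\delta^2$. With $a'=a-(2a+4)\eta$, for large $p$,
\begin{equation}\label{rare}
\P(\mathcal E_i)\le p^{-2a'},\qquad\delta\le p^{-a'}.
\end{equation}

Let $\bm Y_{it}^*$ be copies of the blocks $\bm Y_{it}$, independent of each other and of the sample. We regard them as belonging to row $i$. To \emph{repair row $i$ on $I$} is to replace $\bm Y_{it}$ by $\bm Y_{it}^*$ from the first $t\in I$ at which one of the two inequalities above holds. Whether a block is replaced is determined by the preceding blocks. So in a repaired row both conditional means, given the earlier original and starred blocks in $I$, always obey the stated bounds.

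\medskip\noindent\emph{Step 2: normal approximation.}
Fix $I$ and a bounded number of rows. Some are \emph{active} and are repaired on $I$. The others are \emph{passive} and may be original or repaired. Let $\hat{\bm Y}_{it}$ be the resulting blocks, and let $\mathcal G_0$ be generated by all variables of the passive rows. Consider
\[
\Lambda=\sum_{t\in I}\zeta_t,\qquad
\zeta_t=\sum_ic_iu_t(\hat{\bm Y}_{it})+\sum_{i<j}c_{ij}v_t(\hat{\bm Y}_{it},\hat{\bm Y}_{jt}),
\]
where the coefficients are fixed and every nonzero term involves an active row. Put $\sigma^2=\alpha_I\sum c_i^2+\beta_I\sum c_{ij}^2$, and let $G$ be standard normal. We claim that, uniformly in $I$, $x\in\mathbb R$ and $A\in\mathcal G_0$,
\begin{equation}\label{nor}
\P(A)\P(\sigma G>x+h)-O(p^{-D})\le\P(A,\Lambda>x)\le\P(A)\P(\sigma G>x-h)+O(p^{-D}),
\end{equation}
where $h=2N^{-1/5}$.

Let $\mathcal G_t$ be generated by $\mathcal G_0$ and the original and starred blocks of the active rows with indices in $I$ up to $t$. For active $i$, the vector $\bm m=\E[\hat{\bm Y}_{it}\mid\mathcal G_{t-1}]$ depends only on row $i$, and $|\bm m|\le BN^{-2}$. For $j\ne i$, Lemma \ref{mom} with weights $\bm m$ gives
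\[
|\langle\bm m,\hat{\bm Y}_{jt}\rangle|\le|\langle\bm m,\bm Y_{jt}\rangle|+|\langle\bm m,\bm Y_{jt}^*\rangle|\prec BN^{-2}.
\]
The conditional mean of $\langle\hat{\bm Y}_{it},\hat{\bm Y}_{jt}\rangle$ given $\mathcal G_{t-1}$ equals that of $\langle\bm m,\hat{\bm Y}_{jt}\rangle$. Hence $\E[\zeta_t\mid\mathcal G_{t-1}]\prec N^{-2}$.

Next suppose that the switching times of all rows are replaced by fixed values. Then $(\zeta_t^2)$ is $\rho$-mixing at the rate in (C1), with $\zeta_t^2\prec N^{-1}$ and $\sum\E\zeta_t^2=\sigma^2$. Lemma \ref{mom} gives $\sum\zeta_t^2-\sigma^2\prec N^{-1/2}$. There are polynomially many choices of switching times, so the same holds for the random ones. The martingale differences $d_t=\zeta_t-\E[\zeta_t\mid\mathcal G_{t-1}]$ therefore satisfy
\[
d_t\prec N^{-1/2},\qquad\sum d_t^2-\sigma^2\prec N^{-1/2},\qquad\Lambda-\sum d_t\prec N^{-1}.
\]

Apply the Skorokhod embedding \cite[Theorem A.1]{HH} conditionally on $\mathcal G_0$. It represents $\sum d_t$ as $\mathsf W(\sum\tau_t)$, where $\mathsf W$ is a Brownian motion, the $\tau_t-d_t^2$ are martingale differences, and $\E\tau_t^q\le C_q\E|d_t|^{2q}$. Burkholder's inequality gives $\sum\tau_t-\sigma^2\prec N^{-1/2}$. Outside an event of probability $O(p^{-D})$, we have $|\sum\tau_t-\sigma^2|\le N^{-0.45}$, and $\mathsf W$ stays within $N^{-1/5}$ of $\mathsf W(\sigma^2)$ over that time range. Since $\mathsf W(\sigma^2)$ is $N(0,\sigma^2)$ under every conditional law, \eqref{nor} follows.

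By the exponential Markov inequality, \eqref{nor} gives, for fixed $\theta,w>0$,
\begin{equation}\label{che}
\P\big(A,\ \theta\Lambda/\sqrt L-\theta^2\sigma^2/2\ge w\big)\le\P(A)\,p^{-w+o(1)}+O(p^{-D}).
\end{equation}
When the inequality inside the probability fails, $\Lambda/\sqrt L<w/\theta+\theta\sigma^2/2$. The infimum of this bound over $\theta$ is $\sigma\sqrt{2w}$.

\medskip\noindent\emph{Step 3: the case $\tau<2a$.}
Repair every row on the full interval. By \eqref{var}, \eqref{nor} and Lemma \ref{poi}, the repaired sample satisfies (G), whatever the value of $\tau$. If $\tau<2a$, take $\eta$ so small that $\tau<2a'$. By \eqref{rare}, with probability tending to one no row is altered. This proves (G).

From now on $2a\le\tau<4a$, and we must show that predictable rows are harmless. Fix $\epsilon>0$. Each bound below holds with probability tending to one. The parameters $w$ and $\theta$ are chosen first, and then $\eta$ is taken small. The constants in $O(\eta)$ depend only on $a$.

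\medskip\noindent\emph{Step 4: the norms.}
For one original row put
\[
W_I=\theta L^{-1/2}\sum_{t\in I}u_t-\theta^2\alpha_I/2,\qquad F_1(w)=\max_I\P(W_I\ge w).
\]
Repairing the row on $I$ and using \eqref{rare} and \eqref{che} gives $F_1(w)\le p^{-w+o(1)}+p^{-2a'}$.

Each block contributes $\prec N^{-1/2}$ to $W_I$. So, outside an event of probability $O(p^{-D})$, the inequality $W_I\ge w$ implies that $I$ splits into intervals $I',I''$ with $W_{I'},W_{I''}\ge w'=w/2-\eta$. There are at most $N$ splittings, and $\rho$-mixing gives
\[
F_1(w)\le N\{F_1(w')^2+\delta F_1(w')\}+O(p^{-D}).
\]
Using this twice, we obtain
\[
F_1(w)\le p^{-\min(w,\ a+w/2,\ 2a+w/4,\ 4a)+O(\eta)}.
\]
The minimum exceeds $\tau$ when $w>\tau^2/(2a)$. Indeed, $2a\le\tau<4a$, $a+\tau^2/(4a)\ge\tau$ and $2a+\tau^2/(8a)\ge\tau$. Repaired rows obey the stronger bound \eqref{che}. A union bound over rows now gives, in both samples,
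\begin{equation}\label{b1}
\max_iU_i\le(\tau\sqrt{r/a}+\epsilon)\sqrt L .
\end{equation}

\medskip\noindent\emph{Step 5: inner products of two predictable rows.}
For the original rows $1$ and $2$, now put
\[
W_I=\theta L^{-1/2}\sum_{t\in I}v_t-\theta^2\beta_I/2,\qquad
F_2(w)=\max_I\P(W_I\ge w,\ \mathcal E_1\cap\mathcal E_2).
\]
By \eqref{rare}, $F_2(w)\le p^{-4a'}$. We first show that
\begin{equation}\label{quasi}
\P\big(W_I\ge w,\ \mathcal E_1\cap\mathcal E_2,\ (\mathcal E_1^I)^c\big)\le p^{-4a'-w+o(1)}.
\end{equation}
Repair row $1$ on $I$, and let $W^{(j)}$ be the analogue of $W_I$ for this row and the original row $j$. Let $\Psi$ be the conditional probability of $\{W^{(2)}\ge w\}\cap\mathcal E_2$ given all variables of row $1$. For any fixed integer $k\ge2$, apply \eqref{che} with rows $2,\dots,k+1$ passive:
\[
\E\Psi^k\le\P\Big(\bigcap_{j=2}^{k+1}\mathcal E_j,\ \sum_{j=2}^{k+1}W^{(j)}\ge kw\Big)\le p^{-2a'k-kw+o(1)}.
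\]
The left side of \eqref{quasi} is at most $\E\Psi\mathbf 1_{\mathcal E_1}\le\|\Psi\|_k\,\P(\mathcal E_1)^{1-1/k}$. Since $k$ is arbitrary, \eqref{quasi} follows.

Split $I$ into $I',I''$ as in Step 4. If any of the four events $\mathcal E_i^{I'},\mathcal E_i^{I''}$, $i=1,2$, fails, then \eqref{quasi} applies to that part with threshold $w'$. Otherwise both
\[
A'=\{W_{I'}\ge w'\}\cap\mathcal E_1^{I'}\cap\mathcal E_2^{I'}\quad\text{and}\quad A''=\{W_{I''}\ge w'\}\cap\mathcal E_1^{I''}\cap\mathcal E_2^{I''}
\]
occur. For one row, consider the bilinear form $(f,g)\mapsto\E[f\mathbf 1_{\mathcal E^{I'}}\,g\mathbf 1_{\mathcal E^{I''}}]$ on the $L^2$ spaces of the blocks in $I'$ and $I''$. Its norm is at most $\P(\mathcal E_1)+\delta\le2p^{-a'}$. For two independent rows the form is the tensor square, with norm at most $4p^{-2a'}$. Hence
\[
\P(A'\cap A'')\le4p^{-2a'}\sqrt{\P(A')\P(A'')}\le4p^{-2a'}F_2(w').
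\]
We have shown that $F_2(w)\le4N\{p^{-4a'-w'+o(1)}+p^{-2a'}F_2(w')\}+O(p^{-D})$. Using this twice,
\[
F_2(w)\le p^{-\min(4a+w/2,\ 6a+w/4,\ 8a)+O(\eta)}.
\]
The minimum exceeds $2\tau$ when $w>4(\tau-2a)$, because $\tau<4a$. So all pairs of original predictable rows satisfy
\begin{equation}\label{b2}
V_{ij}\le\big(\sqrt{8(1-2r)(\tau-2a)}+\epsilon\big)\sqrt L .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Let row $j$ be repaired, and let row $i$ be original or repaired. Apply \eqref{che} to $\Lambda=U_j+V_{ij}$ with $A=\mathcal E_i$ and $w>2\tau-2a$. Here $\sigma^2\to1-r$. A union bound shows that all such pairs with $i$ predictable satisfy
\begin{equation}\label{b3}
U_j+V_{ij}\le\big(2\sqrt{(1-r)(\tau-a)}+\epsilon\big)\sqrt L .
\end{equation}
A row that is not predictable equals its repair. So every pair containing a predictable row, in either sample, is covered by \eqref{b1} together with \eqref{b2} or \eqref{b3}. Put $S=\tau/a\in[2,4)$ and suppose that
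\begin{equation}\label{cond}
S\sqrt r+2\sqrt{(1-r)(S-1)}<2\sqrt S,\qquad
2S\sqrt r+\sqrt{8(1-2r)(S-2)}<2\sqrt S .
\end{equation}
For small $\epsilon$, all these pairs then have $Z_{ij}\le(2-c)\sqrt{\log n}$. The other pairs are the same in the two samples. By Step 3 the two maxima agree with probability tending to one, and (G) follows.

Condition \eqref{cond} holds for $S=2$ and every $r<1/2$, which completes Theorem \ref{t1}(i). It also holds for $r=0$ and every $S\in[2,4)$, which completes Theorem \ref{t2}(i). \qed

\subsection{Proof of Theorems \ref{t1}(ii) and \ref{t2}(ii)}

The statistic $Z_n=(M_n^2-\E|\bm X_1-\bm X_2|^2)/B$ is scale invariant, so the variance of the coordinates can be normalized at the end.

\medskip\noindent\emph{Step 1: the construction.}
We use a symmetric law $\mu$, an integer $k\ge2$ and numbers $s>2a$, $\eta\in(0,1)$, specified below. Let $\nu_0=\mu$, viewed as a law on one-letter words, and let $\ell_0=1$. Suppose that $\nu_{j-1}$ is defined, with words of length at most $\ell_{j-1}$. Let $X^{(j-1)}$ be its stationary sequence. Let $e_{j-1}$ and $\sigma_{j-1}^2$ be the mean and long-run variance of its squared terms.

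Choose a large integer $b_j$ and put $\ell_j=kb_j$. A \emph{piece} $\bm z$ is a segment of $X^{(j-1)}$ of length $b_j$, in which the letters of words that stick out at either end are replaced by fresh letters with law $\mu$. From pieces we make a law $Q_j$ on words of length $\ell_j$, and set
\[
\nu_j=(1-\pi_j)\nu_{j-1}+\pi_jQ_j,\qquad\pi_j=\ell_j^{-1-s}.
\]
The example $X$ is the stationary sequence of $\nu=\lim\nu_j$.

\emph{Model A, for Theorem \ref{t2}.} Take the given $\mu$, $k=2$, and $s>2a$ with $s+2\eta<\tau/2$. Let $Q_j$ be the law of $(\bm z,\varepsilon\bm z)$, where $\varepsilon$ is an independent uniform sign. By induction, given its length, a word has a symmetric law and uncorrelated letters with law $\mu$. So $X$ is a white noise with marginal $\mu$.

\emph{Model B, for Theorem \ref{t1}.} Choose $\omega\in(\tau,2\tau-2a)$. Then choose $k$, $s$ and $\eta$ with
\[
a+\frac{\omega(k+1)}{2k}<s<s+\eta<\tau .
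\]
This forces $s>2a$. Let $\mu$ put mass $1/(2M^2)$ on each of $\pm M$ and the rest on $0$. Put $r^{(j)}=\sigma_j^2/(2\sigma_j^2+4e_j^2)$. As $r^{(0)}\to1/2$ when $M\to\infty$, we can fix $M$ and $c_0>0$ with $2\omega r^{(0)}>(1+c_0)\tau$. Let $Q_j$ be the law of $k$ independent pieces, each conditioned on
\[
A_j=\Big\{1\le\frac{|\bm z|^2-b_je_{j-1}}{(2\omega\sigma_{j-1}^2b_j\log\ell_j/k)^{1/2}}\le2\Big\}.
\]
The signs of the letters remain independent and uniform given their moduli. So $X$ is bounded, centered and uncorrelated.

Each $b_j$ is chosen so large that the estimates below hold. The symbols $o(1)$ and $O(\cdot)$ refer to $b_j\to\infty$ with the earlier stages fixed, uniformly over the later stages. In particular, we require $b_j>2\ell_{j-1}$ and $\pi_j\ell_j(1+\ell_j)^{2a}\le4^{-j}$. Lemma \ref{ren} then applies to $\nu$ with $\phi(i)=(1+i)^{2a}$. It also applies to each $\nu_j$ with $\phi(i)=e^{c_ji}$ for some $c_j>0$. Since the words of $\nu_j$ have bounded length, $X^{(j)}$ is exponentially $\rho$-mixing.

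In Model B, Lemma \ref{cum} therefore gives $\P(A_j)=\ell_j^{-\omega/k+o(1)}$. The standard formulas for regenerative sequences \cite{Sm} are
\[
e_j=\E_{\nu_j}|\bm w|^2/\E_{\nu_j}T,\qquad\sigma_j^2=\E_{\nu_j}(|\bm w|^2-e_jT)^2/\E_{\nu_j}T .
\]
Under $Q_j$ we have $|\bm w|^2-e_{j-1}\ell_j=O(\sqrt{\ell_j\log\ell_j})$. It follows that $(e_j,\sigma_j)=(e_{j-1},\sigma_{j-1})+o(1)$. So we can keep $e_j>1/2$ and $2\omega r^{(j)}>(1+c_0)\tau$ for all $j$.

\medskip\noindent\emph{Step 2: the mixing rate.}
Let $\P_t$ be the law of the sequence that has $k$ independent unconditioned pieces on $(t,t+\ell_j]$ and independent $\nu$-words on both sides. Then
\begin{equation}\label{dom}
\P_t\le C_j\P,
\end{equation}
where $\P$ is the law of $X$ and $C_j$ depends only on $k$ and $d=\ell_{j-1}$. To see this, note that $\nu_{j-1}\ge\mu/2$. So a piece, regarded as a string of words, has weight at most $d\,4^d\prod\nu_{j-1}(d\bm w)$. Under $\P$, a string of at most $\ell_j$ such words at a given position has weight at least $\frac23(1-2\pi_j)^{\ell_j}\prod\nu_{j-1}(d\bm w)$, and $(1-2\pi_j)^{\ell_j}\ge1/2$.

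Take $f$, $g$ and $H$ as in Lemma \ref{ren}. Let $H_j\subset H$ be the event that the common word has length $\ell_j$. It is empty unless $\ell_j>h$, and $\P(H_j)\le\ell_j^{-s}$. Condition on the position of that word.

In Model A, either the past meets only the first half of the word, or the future meets only the second half. In the first case the past has the same law as under some $\P_t$, so $f^2$ has conditional mean at most $C_j$. In the second case the same is true of $g^2$. By Cauchy--Schwarz,
\[
\E|fg|\mathbf 1_{H_j}\le2\sqrt{C_j}\,\ell_j^{-s/2}\le\ell_j^{-a}.
\]
In Model B, let the past meet $k'$ pieces and the future $k''$, so that $k'+k''\le k+1$. By \eqref{dom}, the conditional means of $f^2$ and $g^2$ are at most $C_j\P(A_j)^{-k'}$ and $C_j\P(A_j)^{-k''}$. Hence
\[
\E|fg|\mathbf 1_{H_j}\le C_j\,\ell_j^{-s+\omega(k+1)/(2k)+o(1)}\le\ell_j^{-a}.
\]
Sum over $\ell_j>h$ and add the bound of Lemma \ref{ren}. In both models $\rho(h)\le Kh^{-a}$, with $K$ depending only on $a$.

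\medskip\noindent\emph{Step 3: the normalization.}
Take $p=\ell_j+\lfloor\ell_j^{1-\eta}\rfloor$. Comparing the weights of strings that cover $\{1,\dots,p\}$ shows that the law of this segment of $X$ dominates $1-O(p^{-s})$ times that of $X^{(j-1)}$. So we can couple the values of $|\bm X_1-\bm X_2|^2$ for the two sequences in such a way that their difference $\Delta$ has $\P(\Delta\ne0)=O(p^{-s})$.

Lemma \ref{mom} gives $\|\Delta-\E\Delta\|_4\le p^{1/2+o(1)}$. Since $\P(\Delta=0)\ge1/2$, the same bound holds for $|\E\Delta|$, and hence for $\|\Delta\|_4$. Thus $\|\Delta\|_2\le\|\Delta\|_4\P(\Delta\ne0)^{1/4}=o(\sqrt p)$. With $e=\E x_1^2$, we conclude that
\begin{equation}\label{scale}
pe=pe_{j-1}+o(\sqrt p),\qquad B^2=(\beta+o(1))p,\qquad\beta=2\sigma_{j-1}^2+4e_{j-1}^2 .
\end{equation}

\medskip\noindent\emph{Step 4: a large distance.}
Call a row \emph{special} if $\{1,\dots,p\}$ contains a whole word of length $\ell_j$, with $\varepsilon=1$ in Model A. This has probability $p^{-s-\eta+o(1)}$. By Lemma \ref{mom}, every interval of length $O(p^{1-\eta})$ contributes $o(\sqrt p)$ to the centered squared norms and squared distances. This holds for all rows and pairs at once, with probability $1-o(1)$.

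In Model A there are, with probability $1-o(1)$, at least $n'=\lfloor p^{\tau-s-2\eta}\rfloor$ special rows. Let $J=(\ell_j^{1-\eta}+d,\ b_j-d]$. Given which rows are special, their restrictions to $J$ are independent segments of $X^{(j-1)}$. Each special row repeats this segment on $J+b_j$. The two intervals cover all but $O(p^{1-\eta})$ coordinates.

Theorem \ref{t1}(i) applies to $X^{(j-1)}$ for every exponent. So some pair of special rows has a centered squared distance on $J$ of at least $(2-o(1))(\beta|J|\log n')^{1/2}$. This contribution is counted twice, and $|J|\sim p/2$. By \eqref{scale}, with probability $1-o(1)$,
\[
Z_n\ge(2-o(1))\sqrt{2(\tau-s-2\eta)\log p}.
\]
As $2(\tau-s-2\eta)>\tau$, this proves (F).

In Model B the number of special rows tends to infinity in probability. By the definition of $A_j$ and \eqref{scale}, each of them has
\[
|\bm X_i|^2-pe\ge(1-o(1))\sqrt{2\omega\sigma_{j-1}^2\,p\log p}.
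\]
The signs are independent, so with probability $1-o(1)$ two special rows have a nonpositive inner product. Then $Z_n\ge(2-o(1))(2\omega r^{(j-1)}\log p)^{1/2}$. As $2\omega r^{(j-1)}>(1+c_0)\tau$, this proves (F). \qed

\subsection{Proof of Theorem \ref{t3}}

\noindent\emph{Step 1: part (i).}
Each combination $\Lambda$ in Lemma \ref{poi} equals $B^{-1}\sum_k\zeta_k$, where $\zeta_k$ is a centered quadratic polynomial in the $k$th coordinates of three rows. Under (C2) these satisfy the assumptions of Lemma \ref{cum}, and $\Var\sum\zeta_k=B^2\sigma_p^2\ge cp$. If $x=O(\sqrt{\log n})$, then $x^{2+4/\gamma}=o(p)$. Lemmas \ref{cum} and \ref{poi} give (G).

\medskip\noindent\emph{Step 2: the example and its mixing rate.}
Along a subsequence, $(\log n)^{1+2/\gamma}\ge c_0p$ for some $c_0>0$. Fix a small $\theta>0$. Let $\P(T=\ell)=\epsilon e^{-\theta\ell^\gamma}$ for $\ell\ge2$, with the remaining mass at $1$. Take $\epsilon$ so small that $\E T^2\le2$ and Lemma \ref{ren} applies with $\phi(i)=\exp(\theta i^\gamma/2)$. A word is $(\varepsilon_1G,\dots,\varepsilon_TG)$, where $G$ is standard normal, the $\varepsilon_i$ are uniform signs, and all these variables and $T$ are independent. The stationary sequence is a white noise with $N(0,1)$ marginals. Moreover $\Var|\bm X|^2\le2p\,\E T^2$, so $B^2\le12p$.

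Take $f$, $g$ and $H$ as in Lemma \ref{ren}. On $H$, let the common word have $i$ letters in the past and $i'$ in the future. This configuration has probability $\P(T=\ell)/m$, where $\ell=i+i'+h-1$. The conditional law of the past depends only on $i$. If $f_i^2$ is the conditional mean of $f^2$, then $\sum_i\P(T\ge i)f_i^2/m=1$, and likewise for $g$. Cauchy--Schwarz, together with $i^\gamma+i'^\gamma\le2^{1-\gamma}\ell^\gamma$, gives
\[
|\E fg\mathbf 1_H|^2\le\sum_{i,i'\ge1}\frac{\P(T=\ell)^2}{\P(T\ge i)\P(T\ge i')}
\le\sum_{\ell>h}\ell\,e^{-\theta(2-2^{1-\gamma})\ell^\gamma}\le Ce^{-ch^\gamma}.
\]
With Lemma \ref{ren}, this proves (C2).

\medskip\noindent\emph{Step 3: a large distance.}
Let $\ell=\min\{p,\lfloor(\log n/(2\theta))^{1/\gamma}\rfloor\}$. A row begins with a word of length $\ell$ having $G^2\ge\frac12\log n$ with probability at least $n^{-3/4-o(1)}$. So with probability tending to one some row $i\ge2$ does; take the first.

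The rest of that row has a law dominated by $3/2$ times the stationary law. Hence $|\bm X_i|^2=\ell G^2+p-\ell+O_P(\sqrt p)$. Also $|\bm X_1|^2=p+O_P(\sqrt p)$, and $\langle\bm X_1,\bm X_i\rangle=O_P(|\bm X_i|)$ because $\mathbf R=\mathbf I$. Therefore, with probability tending to one,
\[
M_n^2-2p\ge\tfrac13\ell\log n-O_P(\sqrt p).
\]
Along the subsequence, $\liminf\ell\sqrt{\log n/p}\ge(2\theta)^{-1/\gamma}\sqrt{c_0}$. Since $B^2\le12p$ for every $\theta$, a small enough $\theta$ gives (F). \qed

\end{document}
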